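# A Minimax Result for Relative Entropy over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nature selects a stochastic process $P_\theta$ from an analytic family, with values in complete separable metric spaces, and a statistician selects a process $Q$. The statistician pays the upper limit, or in a second game the lower limit, of $D_n(P_\theta\|Q)-b_n(\theta)$. Here $D_n$ is the relative entropy of the first $n$ observations and $b_n$ is an arbitrary measurable benchmark. The loss is not normalized, so additive constants count. We prove that in both games the minimax and maximin values coincide. When the value is finite, all minimax sequences converge in total variation to a single limit of Bayes strategies. If also $\theta$ is identifiable, there is a unique least favorable prior, and it satisfies an abstract form of the Clarke–Barron formula for Jeffreys' prior. The case $b_n=0$ gives Haussler's minimax theorem.

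**Index terms:** minimax theorem, relative entropy, asymptotic redundancy, least favorable prior, Jeffreys' prior, universal coding, Choquet capacity, Frostman's lemma

## 1 Introduction

A statistician watches an unending sequence of observations from an unknown process $P_\theta$, $\theta\in\Theta$, and gives a predictive distribution for each one in turn. Her predictions determine a process $Q$. Her cumulative relative entropy risk after $n$ steps is the relative entropy $D_n(P_\theta\|Q)$ between the laws of the first $n$ observations. If $n$ is fixed in advance, Haussler's theorem [15] says that this game has a value, and that some limit of Bayes strategies is minimax.

If there is no last observation, the risk usually diverges, and one studies its excess over a benchmark $b_n$. For smooth $d$-parameter families of independent observations the right benchmark is $\frac d2\log\frac{n}{2\pi e}$, and Clarke and Barron [4, 5] showed that the remaining constant singles out Jeffreys' prior. Haussler closed his paper by asking what corresponds to this prior in abstract settings. We therefore study the two games with losses
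$$\limsup_{n\to\infty}\,[D_n(P_\theta\|Q)-b_n(\theta)]\qquad\text{and}\qquad \liminf_{n\to\infty}\,[D_n(P_\theta\|Q)-b_n(\theta)].$$

We prove that both games have a value, assuming only measurability (Theorem 1). No independence, stationarity, domination or compactness is needed. When the value $V$ is finite, the nearly minimax strategies and the Bayes strategies of the nearly least favorable priors have one common limit. If moreover $\theta$ is identifiable, there is a unique least favorable prior $\mu^*$, and the Bayes risk of every prior $\mu$ equals $V-D(\mu\|\mu^*)$ (Theorem 2).

The fixed-horizon theorem has a long history. Gallager [12] and Davisson and Leon-Garcia [8] treated finite alphabets. Kemperman [18] treated arbitrary measurable spaces and proved uniqueness of the minimax strategy. There are later versions for $f$-divergences [14], Rényi divergences [20], misspecified models [11] and conditional relative entropy [2]. In all of these the loss is convex and lower semicontinuous in $Q$. Our losses are not lower semicontinuous, and the second is a lower limit of convex functions, so convexity is not available either. Our value is also not the limit of the fixed-horizon values (see Section 4). For the infinite horizon, Ryabko [22] considered the much coarser loss $\limsup D_n/n$ on a finite alphabet. He showed that a Bayes strategy is minimax and left the equality of the two values open.

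As in [15], the proof has two cases. If some strategy has loss below $+\infty$ at every $\theta$, we adapt the duality argument of Ambrosio, Di Marino and Savaré [1] for Fuglede's modulus (Lemma 3). Otherwise we show that the maximin value is infinite. For the upper limit this uses a Cantor construction of the kind familiar for packing measure [16] (Lemma 4). For the lower limit we follow the plan of Davies for Hausdorff measure [6, 7]. The covering arguments behind that plan are not available for noisy observations. We replace them by a compactness property of strategies that holds across all horizons (Lemma 5) and a fixed point argument (Lemma 6).

In source coding, the upper limit describes the redundancy that a code guarantees for all large block lengths. The lower limit is the criterion behind converse theorems of Rissanen's type [21]. Taking $b_n(\theta)$ to be the risk of a reference model turns the loss into a regret. If each $P_\theta$ is a point mass on a binary sequence and $b_n=sn\log 2$, the losses are minus the logarithms of the lower and upper $s$-dimensional densities of $Q$. Theorem 1 can thus be read as an exact Frostman lemma for families of stochastic processes.

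## 2 Preliminary Definitions

Let $Y_1,Y_2,\ldots$ be Polish (complete separable metric) spaces and let $X=\prod_nY_n$. Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ coordinates. A *measure* is a finite nonnegative Borel measure. We write $A(S)$ for the probability measures on $S$, with the weak topology, and $\|\cdot\|$ for the total variation norm. Members of $A(X)$ are *strategies*. Logarithms are natural.

Let $\Theta$ be a nonempty Polish space, and let $\theta\mapsto P_\theta\in A(X)$ and $b_n:\Theta\to\mathbb R$ be Borel maps. The first need not be injective, so every analytic family in $A(X)$, and in particular every Borel family, is covered. Members of $A(\Theta)$ are *priors*. We put $P_\mu=\int P_\theta\,d\mu(\theta)$ and write $E_\theta$ for expectation under $P_\theta$.

Countably many Borel maps from $\Theta$ into separable metric spaces can be made continuous by passing to a finer Polish topology with the same Borel sets [17, Section 13]. So we assume that $P_\theta$ and all $b_n(\theta)$ are continuous in $\theta$, and we refine the topology further when convenient.

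For $P\in A(X)$ and a measure $Q$, let $D(P\|Q)=E_P\log(dP/dQ)$ if $P\ll Q$, and $D(P\|Q)=\infty$ otherwise. Let $D_n(P\|Q)$ be the same quantity for the restrictions to $\mathcal F_n$, and abbreviate $D_n(\theta,Q)=D_n(P_\theta\|Q)$. The following facts are standard. We have $D_n\uparrow D$, and both $D_n$ and $D$ are jointly lower semicontinuous under weak convergence. If $0<f<\infty$ is $\mathcal F_n$-measurable and $\log f$ is $P$-integrable, then
$$D_n(P\|Q')\le D_n(P\|Q)-E_P\log f\quad\text{whenever } Q'\ge fQ\text{ on }\mathcal F_n,\tag{1}$$
with equality if $Q'=fQ$. Call a Borel function *elementary* if it depends on finitely many coordinates and takes values in a compact subset of $(0,\infty)$. The Donsker–Varadhan formula gives
$$D(P\|Q)=\sup\Big\{E_P\log f-\log\int f\,dQ:\ f\text{ elementary and continuous}\Big\}.\tag{2}$$
The corresponding lower bound for $D(P\|Q)$ holds for every $Q$-integrable Borel $f\ge1$.

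The *upper game* and the *lower game* have the respective losses
$$L(\theta,Q)=\limsup_n\,[D_n(\theta,Q)-b_n(\theta)],\qquad L(\theta,Q)=\liminf_n\,[D_n(\theta,Q)-b_n(\theta)].$$
Statements that name neither game apply to both. We use these formulas for all measures $Q$. By (1),
$$L(\theta,Q')\le L(\theta,Q)-E_\theta\log f\quad\text{if } f\text{ is elementary and }Q'\ge fQ.\tag{3}$$
The *risk* is $I(\mu,Q)=\int L(\theta,Q)\,d\mu(\theta)$, where $\infty-\infty$ is read as $-\infty$. We put $I(\mu)=I(\mu,P_\mu)$.

## 3 Result

The *minimax value* and the *maximin value* are
$$\overline V=\inf_{Q\in A(X)}\sup_{\mu}I(\mu,Q)=\inf_{Q\in A(X)}\sup_\theta L(\theta,Q),\qquad \underline V=\sup_\mu\inf_{Q\in A(X)}I(\mu,Q).$$
Clearly $\underline V\le\overline V$. For real $v$, call a prior $\mu$ *$v$-unfavorable* if
$$\int e^{-L(\theta,Q)}\,d\mu(\theta)\le e^{-v}\quad\text{for every strategy }Q.\tag{4}$$
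By Jensen's inequality, such a prior has $I(\mu,Q)\ge v$ for all $Q$. Our main task is to find one for every $v<\overline V$.

For this task we may assume that each $Y_n$ is the Cantor space. Indeed, $Y_n$ is Borel isomorphic to a Borel subset of the Cantor space, and there is a Borel retraction onto that subset. Applying these retractions coordinatewise fixes each $P_\theta$ and does not increase $D_n$. So enlarging the alphabets leaves $\overline V$ unchanged and only strengthens (4).

We make this assumption in Lemmas 3–6. Then $X$ and $A(X)$ are compact, and each $\mathcal F_n$ is generated by a refining sequence of finite clopen partitions. If $D_{n,m}$ denotes relative entropy on the $m$th partition, then $D_{n,m}\uparrow D_n$. This also shows that $L(\cdot,Q)$ is Borel.

We begin with the argument behind Choquet's capacitability theorem [3]. Call a function $c$ from the subsets of a Polish space to $[0,\infty]$ a *precapacity* if it is monotone, $c(\emptyset)=0$, and $c(\bigcup_kA_k)=\sup_kc(A_k)$ for all increasing sequences.

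**Lemma 1** *If $c$ is a precapacity on $\Theta$ and $c(\Theta)>M\ge0$, there is a nonempty compact set $K$ such that $c(U)>M$ for every open $U\supseteq K$.*

Proof: Let $F_0=\Theta$. Given a closed set $F_{k-1}$ with $c(F_{k-1})>M$, intersect it with a sufficiently large finite union of closed balls of radius $1/k$ to get $F_k$ with $c(F_k)>M$. Every sequence $\theta_k\in F_k$ has a Cauchy subsequence, whose limit lies in $K=\bigcap_kF_k$. Hence $K$ is nonempty and compact, and each open $U\supseteq K$ contains some $F_k$. $\Box$

The next lemma shows that mixtures are exactly optimal, with no additive constant lost in the limit. For a related fixed-horizon statement see [10].

**Lemma 2** *Let $\mu$ be a prior and let $Q_0,Q$ be strategies with $D(P_\mu\|Q_0)<\infty$. Let $Z$ be the density of the absolutely continuous part of $Q$ with respect to $Q_0$. Then for $\mu$-almost every $\theta$ we have $E_\theta\log(1+Z)<\infty$ and*
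$$L(\theta,Q)\ge L(\theta,Q_0)-E_\theta\log(Z+\epsilon)\quad\text{for all }\epsilon>0.$$
*Consequently $\inf_QI(\mu,Q)=I(\mu)$ and $\underline V=\sup_\mu I(\mu)$.*

Proof: Let $Z_n$ be the corresponding density on $\mathcal F_n$, and let $N_n\in\mathcal F_n$ be a $Q_0$-null set carrying the singular part of $Q$ on $\mathcal F_n$. Under $Q_0$, the $Z_n$ form a nonnegative supermartingale converging almost surely to $Z$. Its supremum $Z^*$ satisfies $Q_0(Z^*>t)\le1/t$. Therefore
$$\tfrac12\int\log(1+Z^*)\,dP_\mu\le D(P_\mu\|Q_0)+\log\int\sqrt{1+Z^*}\,dQ_0<\infty.$$
Also $P_\mu\ll Q_0$. So for almost every $\theta$ we have $E_\theta\log(1+Z^*)<\infty$, $P_\theta(Z_n\to Z)=1$, and $P_\theta(N_n)=0$ for all $n$. For these $\theta$, (1) gives
$$D_n(\theta,Q)=D_n(\theta,Z_nQ_0)\ge D_n(\theta,(Z_n+\epsilon)Q_0)=D_n(\theta,Q_0)-E_\theta\log(Z_n+\epsilon).$$
The last expectation tends to $E_\theta\log(Z+\epsilon)$ by dominated convergence, which proves the inequality. For the last assertion take $Q_0=P_\mu$ and use $\int\log(Z+\epsilon)\,dP_\mu\le\log(1+\epsilon)$. $\Box$

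Call $A\subseteq\Theta$ *tame* if some measure $Q$ has $L(\theta,Q)<\infty$ for every $\theta\in A$. Mixing the measures and using (3) shows that a countable union of tame sets is tame. Tameness will play the part that uniform tightness plays in [15].

**Lemma 3** *If $\Theta$ is tame, there is a $v$-unfavorable prior for every real $v<\overline V$.*

Proof: Choose a strategy $Q_0$ with $u(\theta)=L(\theta,Q_0)<\infty$ for all $\theta$. Refine the topology so that $\Theta_0=\{u>-\infty\}$ is closed and $u$ is continuous on it. Let $\mathcal L$ be the set of lower semicontinuous functions $f:X\to(0,\infty]$. Each is an increasing limit of continuous elementary functions. Call $f\in\mathcal L$ *admissible* for $A\subseteq\Theta_0$ if $E_\theta\log f\ge u(\theta)$ on $A$, and put
$$c(A)=\inf\Big\{\int f\,dQ_0:\ f\text{ admissible for }A\Big\}.$$
Suppose $f$ is integrable and admissible for $\Theta_0$. Applying (3) to its elementary approximations gives $L(\theta,fQ_0)\le0$ on all of $\Theta$. Normalizing $fQ_0$ gives $\overline V\le\log\int f\,dQ_0$. Hence $c(\Theta_0)>e^v$.

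We check that $c$ is a precapacity. Let $A_k$ increase, and suppose $\gamma=\sup_kc(A_k)<\infty$. Choose $f_k$ admissible for $A_k$ with $\int f_k\,dQ_0\le\gamma+1/k$. For $l\ge k$ the function $\sqrt{f_kf_l}$ is admissible for $A_k$, so
$$\int(\sqrt{f_k}-\sqrt{f_l})^2\,dQ_0\le2\gamma+2/k-2c(A_k)\to0.$$
Thus $(f_k)$ is Cauchy in $L^1(Q_0)$. For any $\epsilon>0$, the supremum of a sufficiently late and sparse subsequence has integral at most $\gamma+\epsilon$. This supremum lies in $\mathcal L$ and is admissible for $\bigcup_kA_k$, as required.

Take $K\subseteq\Theta_0$ from Lemma 1 with $M=e^v$. For $f\in\mathcal L$ put
$$h_f(\theta)=\exp\big(E_\theta\log f-u(\theta)\big).$$
As a multiple of a geometric mean, $h_f$ is concave and positively homogeneous in $f$. Suppose $f$ is continuous and $\int f\,dQ_0\le e^v$. Then $U=\{h_f>1\}$ is open and $c(U)\le e^v$, so $U$ does not contain $K$.

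The functions in $C(K)$ lying below some such $h_f$ therefore form a convex set disjoint from the open convex set $\{h\in C(K):h>1\}$. A functional separating these sets must be positive, so after normalization it is a prior $\mu$ on $K$. It satisfies $\int h_f\,d\mu\le1$ for all such $f$. By homogeneity,
$$\int h_f\,d\mu\le e^{-v}\int f\,dQ_0\tag{5}$$
for all continuous $f>0$. Monotone convergence extends (5) to $\mathcal L$.

Jensen's inequality in (5), together with (2), gives $D(P_\mu\|Q_0)\le\int u\,d\mu-v<\infty$. So Lemma 2 applies to any strategy $Q$. By the Vitali–Carathéodory theorem there is $f\in\mathcal L$ with $f\ge Z+\epsilon$ and $\int f\,dQ_0\le1+2\epsilon$. Lemma 2 gives $e^{-L(\theta,Q)}\le h_f(\theta)$ almost everywhere. Now (4) follows from (5) as $\epsilon\to0$. $\Box$

When $\Theta$ is not tame, the two games need different arguments. The upper game is the easier one.

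**Lemma 4** *In the upper game, if $\Theta$ is not tame, there is a prior $\mu$ such that every strategy $Q$ has $L(\theta,Q)=\infty$ for $\mu$-almost every $\theta$.*

Proof: The union of all tame open sets is tame, since the topology has a countable base. Replacing $\Theta$ by the complement of this union, we may assume that no nonempty open set is tame.

Let $U$ be nonempty and open, and let $k\ge1$. We claim that there are finitely many nonempty open sets $U_i$, of diameter at most $1/k$ and with closures in $U$, together with integers $n_i\ge k$ and probabilities $\alpha_i$, such that
$$\sum_i\alpha_i\sup_{\theta\in U_i}e^{b_{n_i}(\theta)-D_{n_i}(\theta,Q)}\le\frac1k\quad\text{for every strategy }Q.\tag{6}$$

The function $g_{n,m}(\theta,Q)=e^{b_n(\theta)-D_{n,m}(\theta,Q)}$ is jointly upper semicontinuous, and it is continuous and concave in $Q$. As $U$ is not tame, each $Q$ has $g_{n,m}(\theta,Q)<1/k$ for some $\theta\in U$, $n\ge k$ and $m$. By compactness of $A(X)$, finitely many triples $(\theta_i,n_i,m_i)$ suffice for all $Q$. The minimax theorem for finitely many continuous concave functions on a compact convex set gives probabilities $\alpha_i$ with
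$$\max_Q\sum_i\alpha_i\,g_{n_i,m_i}(\theta_i,Q)<1/k.$$
By upper semicontinuity and compactness of $A(X)$, this persists when the $\theta_i$ vary independently in small neighborhoods $U_i$. Since $D_{n,m}\le D_n$, the claim follows.

Start from $U=\Theta$. At step $k$, apply the claim to the current set and move to $U_i$ with probability $\alpha_i$. The chosen sets shrink to a random point, whose law we call $\mu$. Conditioning on the first $k-1$ steps and using (6), we get
$$\int\inf_{n\ge k}e^{b_n(\theta)-D_n(\theta,Q)}\,d\mu(\theta)\le1/k.$$
The integrand increases with $k$ to $e^{-L(\theta,Q)}$, which therefore has integral zero. $\Box$

For the lower game we need a substitute for lower semicontinuity that works when the horizon moves with the strategy. A mixture $\sum_kw_kQ_k$ is only guaranteed to be within $\log(1/w_k)$ of $Q_k$, and this bound diverges. The next lemma achieves a constant infinitely often.

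**Lemma 5** *Let $Q_1,Q_2,\ldots$ be measures with $\sup_kQ_k(X)<\infty$. There is a measure $R$ such that, for every $P\in A(X)$ and every sequence $n_k\to\infty$,*
$$D_{n_k}(P\|R)\le D_{n_k}(P\|Q_k)+5\quad\text{for infinitely many }k.$$

Proof: We may pass to subsequences freely, so assume $Q_k\to Q_\infty$ weakly. Choose a nonzero measure $\lambda\ge Q_\infty+\sum_k2^{-k}Q_k$. After scaling all measures by one constant, we may assume that $\lambda$ is a probability measure. Write $E$ for expectation under $\lambda$.

*Step 1: a reference measure.* Let $z^k_n$ be the square root of $dQ_k/d\lambda$ on $\mathcal F_n$. Put $s^k_n=\max_{i\le n}z^k_i$ and $s_0^k=0$. Doob's inequality bounds the conditional probability of $\{\sup_{i\ge n}z_i^k>t\}$ given $\mathcal F_n$ by $\min\{1,(z_n^k/t)^2\}$. Integrating in $t$,
$$E\big[\sup\nolimits_{i\ge n}z^k_i\,\big|\,\mathcal F_n\big]\le2z^k_n.\tag{7}$$
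For fixed $n$, both $z_n^k$ and $s_n^k$ are bounded in $L^2(\lambda)$. Along a diagonal subsequence they have $\mathcal F_n$-measurable weak limits $\psi_n$ and $\phi_n$, with $0=\phi_0\le\phi_1\le\cdots$. For clopen $B\in\mathcal F_n$ we have $\int_Bz^k_n\,d\lambda\le\sqrt{\lambda(B)Q_k(B)}$, and $Q_k(B)\to Q_\infty(B)\le\lambda(B)$. Hence $\psi_n\le1$. Since $s_m^k-s_{n-1}^k\le\sup_{i\ge n}z_i^k$, (7) yields
$$E[\phi_m-\phi_{n-1}\mid\mathcal F_n]\le2\qquad(m\ge n\ge1).$$

We now use the argument of the classical energy inequality [9]. We have $E\phi_m\le2$, and for $p\ge2$,
$$\phi_m^p=p\int_0^{\phi_m}(\phi_m-t)\,d(t^{p-1})\le p\sum_{n\le m}(\phi_n^{p-1}-\phi_{n-1}^{p-1})(\phi_m-\phi_{n-1}).$$
Conditioning the $n$th term on $\mathcal F_n$ gives $E\phi_m^p\le2pE\phi_m^{p-1}$. Thus $\phi=\sup_m\phi_m$ has all moments, and $Q=(1+\phi)^4\lambda$ is a finite measure.

Let $Z^k_n$ be $dQ_k/dQ$ on $\mathcal F_n$. Then $\sqrt{Z^k_n}\le z^k_n/(1+\phi_n)^2$. Since $\phi_n$ increases, for every $m$ we have
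$$\sup_n\sqrt{Z^k_n}\le\sum_{n\le m}\frac{s^k_n-s^k_{n-1}}{(1+\phi_n)^2}+\sup_{n\ge m}z^k_n.$$
Also $\sum_n(\phi_n-\phi_{n-1})/(1+\phi_n)^2\le\int_0^\infty(1+t)^{-2}dt=1$. Let $W$ be elementary, and take $m$ so that $W$ is $\mathcal F_m$-measurable. Weak convergence, (7) and $\psi_m\le1$ give
$$\limsup_kE\Big[W\sup_n\sqrt{Z^k_n}\Big]\le3\,EW.\tag{8}$$

*Step 2: continuous approximations.* As $n\to\infty$, $Z_n^k$ converges in $L^1(Q)$ to $Z^k_\infty=dQ_k/dQ$. Choose $m_k$, and continuous $\mathcal F_n$-measurable functions $\zeta^k_n\ge0$ for $n\le m_k$, so that
$$e_k=|Z^k_\infty-Z^k_{m_k}|+\sum_{n\le m_k}|Z^k_n-\zeta^k_n|$$
satisfies $\int e_k\,dQ\le2^{-k}$. Put
$$H^k_n=\max\{1,\zeta_1^k,\ldots,\zeta^k_{\min(n,m_k)}\},\qquad H^k=H^k_{m_k}.$$
For every $n$ we have $Z^k_n\le H^k_n+E_Q[e_k\mid\mathcal F_n]$. For $n\le m_k$ this is immediate. For $n>m_k$ it follows by conditioning $Z_\infty^k\le H^k+e_k$ on $\mathcal F_n$. Since $H^k_n\ge1$,
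$$(1+e_k)Q\ge(H^k_n)^{-1}Q_k\quad\text{on }\mathcal F_n.\tag{9}$$
Moreover $\sqrt{H^k}\le1+\sup_n\sqrt{Z_n^k}+\sqrt{e_k}$, and $E\sqrt{e_k}\to0$ because $\lambda\le Q$. By (8) and $Q_k\to Q_\infty\le\lambda$, each continuous elementary $W$ therefore satisfies, for all large $k$,
$$E\big[W\sqrt{H^k}\big]\le5\,EW,\qquad\int W\,dQ_k\le2\,EW.\tag{10}$$

*Step 3: the measure $R$.* Select a further subsequence one term at a time, and relabel it $1,2,\ldots$, so that its $k$th term satisfies (10) with $W$ equal to
$$W_k=\prod_{j<k}\frac{\sqrt{H^j}}{10}.$$
This is possible because $W_k$ is continuous, elementary, and determined by the earlier terms. Then $EW_k\le2^{1-k}$, so
$$R=\Big(1+\sum_ke_k\Big)Q+\sum_kW_kQ_k$$
is a finite measure.

Let $P$ and $n_k\to\infty$ be given, and put $t_k=E_P\log H^k_{n_k}$. By (1) and (9),
$$D_{n_k}(P\|R)\le D_{n_k}(P\|Q_k)+t_k.$$
This finishes the proof unless $t_k>5$ for all large $k$. In that case consider the infinitely many $k$ with $n_k\ge n_j$ for all $j<k$. For such $k$, the function $\prod_{j<k}\big(\sqrt{H^j_{n_j}}/10\big)$ is $\mathcal F_{n_k}$-measurable and is at most $W_k$. Since $R\ge W_kQ_k$, (1) gives
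$$D_{n_k}(P\|R)\le D_{n_k}(P\|Q_k)-\sum_{j<k}\big(t_j/2-\log10\big).$$
The sum tends to infinity, because $\log10<5/2$. $\Box$

**Lemma 6** *In the lower game, if $\Theta$ is not tame, there is a $v$-unfavorable prior for every real $v$.*

Proof: *Step 1: continuity.* Suppose first that for some $n$ no strategy has $D_n(\theta,Q)<\infty$ for all $\theta$. Apply Lemma 4, with benchmark zero, to the processes obtained by replacing all observations after the $n$th by constants. It gives a prior under which every strategy has $D_n(\theta,Q)=\infty$ almost everywhere. Then $L(\theta,Q)=\infty$ almost everywhere, and we are done.

Otherwise, mixing over $n$ gives a strategy $R_0$ with $D_n(\theta,R_0)<\infty$ for all $n$ and $\theta$. Let $p_{\theta,n}$ be $dP_\theta/dR_0$ on $\mathcal F_n$. The map $\theta\mapsto p_{\theta,n}\in L^1(R_0)$ is Borel, being the limit of its approximations on finite partitions. Refine the topology so that these maps and all $D_n(\cdot,R_0)$ are continuous.

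Then $D_n(\theta,Q+R_0)$ is finite and jointly continuous in $\theta$ and $Q$, when $Q$ is given the total variation distance on $\mathcal F_n$. Lower semicontinuity is known. For upper semicontinuity, let $q$ be the density of the absolutely continuous part of $Q$ with respect to $R_0$ on $\mathcal F_n$. Then
$$D_n(\theta,Q+R_0)=\inf_{t>0}\Big[D_n(\theta,R_0)-\int p_{\theta,n}\min\{t,\log(1+q)\}\,dR_0\Big],$$
which is an infimum of continuous functions.

*Step 2: a precapacity.* Define
$$O_N(Q)=\{\theta:D_n(\theta,Q)<b_n(\theta)\text{ for some }n\ge N\},$$
$$c_N(A)=\inf\{Q(X):A\setminus O_N(Q)\text{ is tame}\}.$$
Given measures $Q_k$ of bounded mass, let $T$ be the set of $\theta$ for which there are $n_k\to\infty$ with $D_{n_k}(\theta,Q_k)<b_{n_k}(\theta)$ for all large $k$. The measure $R$ of Lemma 5 has $L(\theta,R)\le5$ on $T$. So $T$ is tame. We use this fact twice.

First, $\sup_Nc_N(\Theta)=\infty$. Otherwise there would be $Q_k$ of bounded mass with each $\Theta\setminus O_k(Q_k)$ tame. These sets and $T$ cover $\Theta$, which would then be tame.

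Second, each $c_N$ is a precapacity. Let $A_k\uparrow A$ and $\sup_kc_N(A_k)<\gamma<\infty$. Choose $Q_k$ of mass at most $\gamma$ with $T_k=A_k\setminus O_N(Q_k)$ tame. Passing to a subsequence, assume $Q_k\to Q$ weakly. Let $\theta\in A$ lie outside the tame set $T\cup\bigcup_kT_k$. For all large $k$ there is $n_k\ge N$ with $D_{n_k}(\theta,Q_k)<b_{n_k}(\theta)$. Since $\theta\notin T$, some value $n$ occurs infinitely often among the $n_k$. Lower semicontinuity gives $D_n(\theta,Q)\le b_n(\theta)$, so $\theta\in O_N((1+\epsilon)Q)$ for every $\epsilon>0$. Hence $c_N(A)\le\gamma$, as required.

*Step 3: a fixed point.* Choose $N$ with $c_N(\Theta)>e^v+1$, and take $K$ from Lemma 1 with $M=e^v+1$. For $\mu\in A(K)$ let $Q_\mu=e^vP_\mu+R_0$. The set $O_N(Q_\mu)$ is open and has $c_N(O_N(Q_\mu))\le M$, so it does not contain $K$. Thus for every $m\ge N$ and every $\mu$, the function
$$G_m(\theta,\mu)=\sum_{n=N}^m\big(b_n(\theta)-D_n(\theta,Q_\mu)\big)^+$$
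vanishes at some $\theta\in K$.

The map $\mu\mapsto\int p_{\theta,n}\,d\mu(\theta)$ is continuous from $A(K)$ to $L^1(R_0)$. To see this, approximate $\theta\mapsto p_{\theta,n}$ uniformly on $K$ using a finite partition of unity. By Step 1, $G_m$ is therefore continuous on $K\times A(K)$. So the correspondence
$$\mu\mapsto\Big\{\nu\in A(K):\int G_m(\theta,\mu)\,d\nu(\theta)=0\Big\}$$
has nonempty convex values and a closed graph. Every such correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [13]. The compact sets $\{\mu:\int G_m(\theta,\mu)\,d\mu(\theta)=0\}$ are thus nonempty. They decrease with $m$, so they have a common point $\mu$.

For $\mu$-almost every $\theta$ and all $n\ge N$ we now have
$$b_n(\theta)\le D_n(\theta,Q_\mu)\le D_n(\theta,P_\mu)-v.$$
Hence $L(\theta,P_\mu)\ge v$ almost everywhere. For any strategy $Q$, Lemma 2 with $Q_0=P_\mu$ and Jensen's inequality give $e^{-L(\theta,Q)}\le e^{-v}E_\theta(Z+\epsilon)$ almost everywhere. Integrating and letting $\epsilon\to0$ proves (4). $\Box$

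We return to the original alphabets. The last lemma extends an inequality that is classical for a fixed horizon [18, 20].

**Lemma 7** *If $I(\mu)>-\infty$, then every strategy $Q$ satisfies $\sup_\theta L(\theta,Q)\ge I(\mu)+D(P_\mu\|Q)$.*

Proof: We may assume $s=\sup_\theta L(\theta,Q)<\infty$. For elementary $f$, put $Q_f=fQ/\int f\,dQ$. By Lemma 2 and (3),
$$I(\mu)\le I(\mu,Q_f)\le s-\int\log f\,dP_\mu+\log\int f\,dQ.$$
Now apply (2). $\Box$

The lemmas combine to give the main result.

**Theorem 1** *In both the upper and the lower game, the following hold.*

*(a) $\overline V=\underline V=\sup_\mu I(\mu)$. There is a $v$-unfavorable prior for every real $v$ below this common value $V$.*

*(b) If $V$ is finite, there is a unique strategy $Q^*$ such that*
$$\sup_\theta L(\theta,Q)\ge V+D(Q^*\|Q)\quad\text{and}\quad I(\mu)\le V-D(P_\mu\|Q^*)\tag{11}$$
*for all strategies $Q$ and priors $\mu$. If $\sup_\theta L(\theta,Q_k)\to V$ and $I(\mu_k)\to V$, then both $Q_k$ and $P_{\mu_k}$ converge to $Q^*$ in total variation.*

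*(c) If $V$ is finite, there is a strategy $R$ such that, for all $\theta$ and all $0<\epsilon<1$,*
$$L\big(\theta,(1-\epsilon)Q^*+\epsilon R\big)\le V-\log(1-\epsilon).$$

Proof: (a) Lemmas 3, 4 and 6 supply a $v$-unfavorable prior for every real $v<\overline V$. Hence $\underline V\ge\overline V$. The formula for the value is in Lemma 2.

(b) Sequences $Q_k$ and $\mu_k$ as in the statement exist by (a). For any such sequences, Lemma 7 gives $D(P_{\mu_k}\|Q_l)\to0$ as $k,l\to\infty$. By Pinsker's inequality, both sequences are Cauchy in total variation and have the same limit $Q^*$. Since either sequence can be changed while the other is kept, the limit depends on neither. Letting $\mu=\mu_k$ or $Q=Q_l$ in Lemma 7 and using lower semicontinuity gives (11). Any strategy satisfying the first inequality of (11) in place of $Q^*$ is the limit of the $Q_k$, which proves uniqueness.

(c) Pass to a subsequence with $\|Q_k-Q^*\|\le4^{-k}$. Let $R$ be the normalization of $Q^*+\sum_k2^k|Q_k-Q^*|$, where $|\cdot|$ denotes the variation measure. For fixed $\epsilon$ and all large $k$ we have $(1-\epsilon)Q^*+\epsilon R\ge(1-\epsilon)Q_k$. Apply (3) and let $k\to\infty$. $\Box$

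If $b_n=0$, then $L(\theta,Q)=D(P_\theta\|Q)$ is lower semicontinuous in $Q$. So $Q^*$ itself is minimax when $V<\infty$, and every strategy is minimax when $V=\infty$. Taking $Y_2,Y_3,\ldots$ to be single points recovers the theorem of [15], together with Kemperman's refinement.

Call the family *identifiable* if there is a Borel map $\tau:X\to\Theta$ with $P_\theta(\tau=\theta)=1$ for all $\theta$. This holds for every family of i.i.d. processes with distinct marginals, since the empirical distribution converges almost surely.

**Theorem 2** *Suppose the family is identifiable and $V$ is finite. Then $Q^*=P_{\mu^*}$ for a $V$-unfavorable prior $\mu^*$. For every prior $\mu$,*
$$L(\theta,P_\mu)=V+\log\frac{d\mu^*}{d\mu}(\theta)\quad\text{for $\mu$-almost every }\theta,\tag{12}$$
*where $d\mu^*/d\mu$ is the density of the absolutely continuous part. In particular $I(\mu)=V-D(\mu\|\mu^*)$, and $\mu^*$ is the only least favorable prior.*

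Proof: The law of $\tau$ under $P_\mu$ is $\mu$, so $\|P_\mu-P_\nu\|=\|\mu-\nu\|$ for all priors. Let $\mu_k$ be $(V-1/k)$-unfavorable. By Theorem 1(b), $\mu_k$ converges in total variation to a prior $\mu^*$ with $P_{\mu^*}=Q^*$. Truncating the integrand in (4) and passing to the limit shows that $\mu^*$ is $V$-unfavorable.

Fix $\mu$ and put $z=d\mu^*/d\mu$. The absolutely continuous part of $Q^*$ with respect to $P_\mu$ has density $z\circ\tau$. Let $Z$ be the corresponding density for the strategy $R$ of Theorem 1(c). Apply Lemma 2 with $Q_0=P_\mu$ and $Q=(1-\epsilon)Q^*+\epsilon R$. For $\mu$-almost every $\theta$ and $\epsilon=1/2,1/3,\ldots$,
$$L(\theta,P_\mu)\le V-\log(1-\epsilon)+E_\theta\log\big(z(\theta)+\epsilon Z+\epsilon\big).$$
Since $E_\theta\log(1+Z)<\infty$ almost everywhere, monotone convergence gives $L(\theta,P_\mu)\le V+\log z(\theta)$. This proves (12) on $\{z=0\}$.

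For $\mu=\mu^*$ the bound reads $L(\theta,Q^*)\le V$ almost everywhere, and (4) with $v=V$ forces equality. For general $\mu$, apply Lemma 2 with the prior $\mu^*$, $Q_0=Q^*$ and $Q=P_\mu$. It gives
$$L(\theta,P_\mu)\ge V-\log\frac{d\mu}{d\mu^*}(\theta)\quad\text{for $\mu^*$-almost every }\theta.$$
The restriction of $\mu$ to $\{z>0\}$ is absolutely continuous with respect to $\mu^*$, and $d\mu/d\mu^*=1/z$ holds $\mu$-almost everywhere on that set. This completes the proof of (12). Integrating (12) gives the formula for $I(\mu)$. $\Box$

## 4 Discussion

Consider a smooth $d$-parameter i.i.d. family with Fisher information $J$, and a prior $\mu$ with positive continuous density $w$. Under regularity conditions, Clarke and Barron [4] showed that
$$D_n(\theta,P_\mu)-\frac d2\log\frac n{2\pi e}\to\log\frac{\sqrt{\det J(\theta)}}{w(\theta)}.$$
The right side has exactly the form (12), with Jeffreys' prior in the role of $\mu^*$ and $\int\sqrt{\det J}$ in the role of $e^V$. Theorem 2 shows that this structure does not depend on smoothness. It is present whenever the family is identifiable and the benchmark makes the value finite. This answers the closing question of [15] for the games considered here. Similarly, Theorem 1(c) is an abstract counterpart of the small corrections to Jeffreys' mixture used by Xie and Barron [23].

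The correction $\epsilon R$ cannot be omitted. Let $\Theta$ consist of the binary sequences that begin with 0 or are eventually 0. Let $P_\theta$ be the point mass at $\theta$, and let $b_n=n\log2$. Let $U$ be uniform on the sequences beginning with 0, and let $R$ give positive mass to each eventually zero sequence. The prior $U$ has Bayes risk $-\log2$, and the strategy $(1-\epsilon)U+\epsilon R$ has loss at most $-\log2-\log(1-\epsilon)$. So $V=-\log2$ and $Q^*=U$. By (11) only $U$ could be minimax, but its loss at $1000\cdots$ is infinite. In this example every fixed-horizon game with loss $D_n-b_n$ has value 0, so $V$ is not the limit of those values.

A $v$-unfavorable prior satisfies $\mu\{\theta:L(\theta,Q)\le v-t\}\le e^{-t}$ for every $Q$. This is an infinite-horizon form of the strong converse of Merhav and Feder [19]. Normalized losses follow as a coarser special case. Let $0<a_n\to\infty$, and suppose the minimax value for the upper or lower limit of $D_n/a_n$ exceeds $v$. Then the corresponding game with $b_n=va_n$ has $V=\infty$. Under a $0$-unfavorable prior, every strategy has $L>-\infty$ almost everywhere, and hence normalized loss at least $v$ almost everywhere. So these games, including the game of [22] for analytic families, also have a value.

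We give no general method for computing $V$, or for deciding whether a benchmark of a prescribed form makes it finite. Other ways of passing to the limit are also of interest. Lemmas 2, 3 and 7 use only that $L$ is a Borel function of the sequence $(D_n-b_n)$ which respects eventual inequalities and commutes with adding a constant. Both theorems therefore hold for every such criterion when $\overline V<\infty$. We do not know whether $\overline V=\infty$ implies $\underline V=\infty$ in that generality.
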